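\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\def\EE{\mathsf E}
\def\PP{\mathsf P}
\def\cC{\mathcal C}
\def\cD{\mathcal D}
\def\cP{\mathcal P}
\def\eps{\varepsilon}

\begin{document}
\title{\textbf{On the shape of the upper exercise boundary\\ of swing put options}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a swing put in the Black--Scholes model whose $n\ge2$ rights must all be used, at least $\delta$ apart. Above an upper boundary the holder exercises for a zero payoff. We prove that as the refracting period $\delta$ or the interest rate $r$ tends to zero, the rescaled boundary converges to a curve that contains no parameter of the model. The curve changes regime when the time left to the deadline of the current right is $(\sqrt5-2)\delta$. Closer to the deadline it is algebraic. Further away it solves a differential equation and, as $\delta\to0$, carries a correction proportional to the first zero of the Airy function. The expansion is uniform in the maturity. It is also uniform in $n$, provided that $n\delta\sigma^2$ is bounded and $n\delta r^2/\sigma^2$ is small, where $\sigma$ is the volatility.
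\end{abstract}

\noindent\textbf{MSC2020 Classification:} 60G40, 35R35, 60F10, 91G20.

\noindent\textbf{Key words:} optimal multiple stopping, swing options, free-boundary asymptotics, Airy function.

\section{Introduction}

In this paper we find the asymptotic shape of the upper exercise boundary of the problem
\begin{equation}\label{V}
V^{(n)}(t,x):=\sup\EE\Big[\sum_{i=1}^ne^{-r(\tau_i-t)}(K-X_{\tau_i})^+\,\Big|\,X_t=x\Big].
\end{equation}
Here $X$ is a geometric Brownian motion with drift $r>0$ and volatility $\sigma>0$. The stopping times satisfy $t\le\tau_n$, $\tau_{i+1}+\delta\le\tau_i$ and $\tau_1\le T$, so every right must be used.

De Angelis and Kitapbayev \cite{DK} proved that a holder of $n\ge2$ rights should wait exactly while $b^{(n)}(t)<X_t<c^{(n)}(t)$, for two continuous curves on either side of the strike $K$. At the upper curve a right is thrown away, so that the remaining ones become available sooner. There is no such curve if $\delta=0$ or $r=0$. It is suggested in \cite[Sec.~3.1.4]{DK}, on intuitive and numerical grounds, that $c^{(2)}$ degenerates to a vertical half-line as $\delta\to0$. We ask whether the upper boundary has a definite shape while it disappears.

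It has one, and the shape does not depend on the contract. Let $s:=T-(n-1)\delta-t$ be the time left to the deadline of the current right, and set
\[
\theta:=\frac s\delta,\qquad\lambda^2:=\log\frac{\sigma^2}{r^2n\min(ns,\delta)},\qquad\mu:=\frac{(r-\sigma^2/2)\sqrt\delta}{\sigma}.
\]
Our main result, Theorem \ref{thm:main}, states that if $n\delta(r+\sigma^2/2)^2/\sigma^2$ is bounded and $\lambda$ is large, then
\begin{equation}\label{intro}
\frac{\log(c^{(n)}(t)/K)}{\sigma\sqrt\delta}=\lambda\,\eta(\theta)-\lambda^{-1/3}\chi(\theta)+O\Big(\frac{\log\lambda}{\lambda}+|\mu|\Big)\eta(\theta)
\end{equation}
uniformly in $\theta>0$ and $n\ge2$. Up to $\theta_*:=\sqrt5-2$ one has
\[
\eta(\theta)=\sqrt\theta\,\frac{1+\theta}{1-\theta},\qquad\chi(\theta)=0.
\]
Beyond $\theta_*$ the two functions solve the equations \eqref{eta} and \eqref{chi}, and $\chi$ is positive. The logarithmic distances of the two boundaries from the strike are asymptotically equal at the deadline, and they are asymptotically in the golden ratio at $\theta_*$. For $s\ge\delta/n$, the number of rights affects the two main terms only by replacing $r$ with $r\sqrt n$.

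Formula \eqref{intro} covers the limits $\delta\to0$, $r\to0$ and $s\to0$ at once. In Corollary \ref{cor} we use it to prove the degeneration suggested in \cite{DK}, with its exact rate. We also show there that the stopping set, which grows with $r$ in the examples of \cite[Fig.~2]{DK}, is not monotone in $r$.

The following heuristic explains the main difficulty. Measure time in units of $\delta$ and $\log(X/K)$ in units of $\lambda\sigma\sqrt\delta$. Waiting at $(\theta,y)$ costs about $\exp(-\frac{\lambda^2}2[1+(y+\sqrt\theta)^2])$. The reward is the chance of reaching the strike, which along a path $\varphi$ is about $\exp(-\frac{\lambda^2}2\int\varphi'^2)$. The boundary lies where these balance, but the path has to stay below that same boundary. For $\theta\le\theta_*$ the best path is a segment. For $\theta>\theta_*$ it runs along the unknown boundary, and the confinement produces the term $\chi$. A second difficulty is that the cost depends on the boundaries of all the later rights, and must be estimated uniformly in their number.

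Section \ref{sec:2} reviews related work, fixes notation and recalls what we need from \cite{DK}. Section \ref{sec:3} estimates the cost of waiting, treats the two regimes in turn and draws the consequences. Two technical lemmas are proved in the Appendix.

\section{Formulation of the problem and background material}\label{sec:2}

\subsection{An overview of related work}

Carmona and Touzi \cite{CT} reduced swing options to a sequence of single stopping problems. For compulsory exercise, \cite{DK} gives existence, finiteness, monotonicity and continuity of the two boundaries, together with integral equations. Ano \cite{A1,A2} has recently developed the finite-horizon theory for rights that may expire unused, where the put has no upper boundary. We know of no earlier expansion of $c^{(n)}$ in the limits considered here.

For the American put, the behaviour of the boundary near maturity is classical \cite{BBRS,CC}, and small interest rates were treated by formal methods in \cite{Kn,AHK}. The ray method of \cite{AHK} is the closest antecedent of our heuristic for $\theta\le\theta_*$. Optimal paths constrained by an unknown survival region occur in \cite{MBPS}. The role of the Airy function for Brownian motion beside a curved barrier is known from \cite{Gr,FS}, and corrections of order $T^{1/3}$ with the same origin occur for inhomogeneous Fisher--KPP fronts \cite{MZ,NRR}. From these works we borrow the idea of an exponential tilt followed by an Airy profile in a moving frame.

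\subsection{Formulation of the problem}

Problem \eqref{V} depends on $t$ and $T$ only through $s$. We use the variables $\theta=s/\delta\in[0,\infty)$ and $y=\log(x/K)/(\sigma\sqrt\delta)$, and write
\[
b^{(n)}(t)=Ke^{-\sigma\sqrt\delta\,\beta_n(\theta)},\qquad c^{(n)}(t)=Ke^{\sigma\sqrt\delta\,\gamma_n(\theta)}.
\]
The case $n=1$ is the American put, with $\gamma_1=\infty$. Let $\cC_n(\theta):=(-\beta_n(\theta),\gamma_n(\theta))$ and let $\cD_n(\theta)$ be its complement. With $\mu$ as above, put
\[
\rho:=\frac{r\sqrt\delta}\sigma,\qquad\kappa:=r\delta+\frac{\mu^2}2=\frac{\delta(r+\sigma^2/2)^2}{2\sigma^2}.
\]
\begin{ass}\label{ass}
A constant $Q<\infty$ is fixed and $n\kappa\le Q$.
\end{ass}
In particular $nr\delta\le Q$ and $n\mu^2\le2Q$. The assumption is in force everywhere except in Corollary \ref{cor}. The positive constants $C,c$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $Q$. So does the meaning of ``$\lambda$ large'', unless we say otherwise. Define
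\[
\lambda=\lambda_n(\theta):=\sqrt{-\log\big(\rho^2\min(n^2\theta,n)\big)},\qquad\eps:=\frac{\log\lambda}\lambda+|\mu|,\qquad N(\theta):=\min\Big(n,\sqrt{\frac n{\theta\wedge1}}\Big).
\]
For large $\lambda$ we have $\eps\le C$ and $\lambda\eps\ge\log\lambda$. Also
\begin{equation}\label{N}
\rho\sqrt\theta\,N(\theta)=\sqrt{\theta\vee1}\;e^{-\lambda^2/2},\qquad\int_0^\theta N(u)\,du\le2\theta N(\theta),
\end{equation}
where the inequality holds because $\sqrt u\,N(u)$ is non-decreasing.

We now define the profile. Let $\theta_*=\sqrt5-2$ and $q_\theta:=(1+\theta)/(1-\theta)$, and let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. On $(0,\theta_*]$ set $\eta(\theta):=q_\theta\sqrt\theta$ and $\chi:=0$. Extend both functions continuously to $[\theta_*,\infty)$ by
\begin{align}
\eta'&=z+m,\qquad\text{where }z:=\eta+\sqrt\theta,\quad m:=\sqrt{z^2+z/\sqrt\theta},\label{eta}\\
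m\chi'&=z'\chi+2^{-1/3}\alpha\,(\eta'')^{2/3}.\label{chi}
\end{align}
The proofs also use the solution $\xi$ of $m\xi'=z'\xi+3e^{3\theta}$ on $[\theta_*,\infty)$ with $m(\theta_*)\xi(\theta_*)=e^{3\theta_*}$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:eta}
(i) On $(0,\theta_*]$ the function $q_\theta/\sqrt\theta$ decreases and $1\le q_\theta\le q_{\theta_*}=(1+\sqrt5)/2$. For every real $q$,
\begin{equation}\label{factor}
q^2-1-\theta(q+1)^2=(q+1)(1-\theta)(q-q_\theta).
\end{equation}
(ii) One has $\eta'(\theta_*)=\eta(\theta_*)/\theta_*$ and
\begin{equation}\label{energy}
\frac{\eta(\theta_*)^2}{\theta_*}+\int_{\theta_*}^\theta\eta'^2=1+z(\theta)^2,\qquad\theta\ge\theta_*.
\end{equation}
(iii) The limit $a:=\lim_{\theta\to\infty}e^{-2\theta}\eta(\theta)$ exists in $(0,\infty)$. On $[\theta_*,\infty)$ each of $\eta,\eta',\eta'',m$ is $\asymp e^{2\theta}$. There $\eta,\chi,\xi$ and their first three derivatives are $O(e^{2\theta})$, while $\chi'-2\chi$ and $\xi'-2\xi$ are $O(e^\theta)$.
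\end{lemma}

\subsection{Background material on the swing put}

Under $\PP_y$ let $W$ be a Brownian motion started at $y$, with local time $\ell$ at zero, and let $Y_u:=W_u+\mu u$. Thus $Y$ is the price in the new variables. Define
\begin{equation}\label{f}
f_n(\theta,y):=\sum_{j=1}^{n-1}e^{-r\delta j}\,\PP_y\big(Y_i\in\cD_{n-i}(\theta)\text{ for }1\le i\le j,\ Y_j<0\big).
\end{equation}
The same $\theta$ appears at every step, because using a right and waiting for $\delta$ leaves $s$ unchanged.

We use the following results of \cite[Secs.~3.1--3.2]{DK}, which are classical for $n=1$. In them $\mathbb L$ denotes the generator of $X$.
\begin{itemize}
\item $V^{(n)}$ is the value of the single stopping problem with horizon $T-(n-1)\delta$ and gain $G^{(n)}(t,x)=(K-x)^++e^{-r\delta}\EE_xV^{(n-1)}(t+\delta,X_\delta)$. The last term is $C^{1,2}$, and is absent for $n=1$.
\item For $x\ne K$, $H^{(n)}:=(\partial_t+\mathbb L-r)G^{(n)}=-rK(1_{\{y<0\}}+f_n(\theta,y))$.
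\item $V^{(n)}>G^{(n)}$ exactly when $y\in\cC_n(\theta)$. The functions $\beta_n$ and, for $n\ge2$, $\gamma_n$ are finite, continuous and non-decreasing. They vanish at $\theta=0$ and are positive for $\theta>0$.
\item $V^{(n)}$ is continuous, solves $(\partial_t+\mathbb L-r)V^{(n)}=0$ classically in the continuation set, and fits $G^{(n)}$ smoothly at the boundaries. The discounted process $V^{(n)}$, minus the time integral of the discounted $H^{(n)}1_{\{V^{(n)}=G^{(n)}\}}$, is a martingale.
\end{itemize}
Put
\[
w_n:=e^{\mu y}\,\frac{V^{(n)}-G^{(n)}}{K\sigma\sqrt\delta}\ge0,\qquad h_n:=\rho e^{\mu y}\big(1_{\{y<0\}}+f_n\big),\qquad\hat h_n:=h_n1_{\{y\in\cC_n(\theta)\}}.
\]
The It\^o--Tanaka formula for $G^{(n)}$, followed by Girsanov's theorem, gives
\begin{equation}\label{os}
w_n(\theta,y)=\sup_{\tau\le\theta}\EE_y\Big[\frac12\int_0^\tau e^{-\kappa u}d\ell_u-\int_0^\tau e^{-\kappa u}h_n(\theta-u,W_u)\,du\Big].
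\end{equation}
In the same way the martingale property gives, for every stopping time $\tau\le\theta$,
\begin{equation}\label{dyn}
w_n(\theta,y)=\EE_y\Big[e^{-\kappa\tau}w_n(\theta-\tau,W_\tau)+\frac12\int_0^\tau e^{-\kappa u}d\ell_u-\int_0^\tau e^{-\kappa u}\hat h_n(\theta-u,W_u)\,du\Big].
\end{equation}
With $\cP:=\partial_\theta-\frac12\partial_y^2+\kappa$ we have $\cP w_n=-h_n$ for $y\in\cC_n(\theta)\setminus\{0\}$.

Finally, $\EE_y\ell_\theta=\int_0^\theta(2\pi u)^{-1/2}e^{-y^2/2u}du$. Keeping only $u\ge\theta(1-\lambda^{-2})$ shows that, for $\lambda\ge2$,
\begin{equation}\label{lt}
\EE_y\ell_\theta\ge c\lambda^{-2}\sqrt\theta\,e^{-y^2/2\theta}\qquad\text{if }|y|\le2\lambda\sqrt\theta.
\end{equation}

\section{Solution to the problem}\label{sec:3}

\subsection{Initial study of the value function and of the cost of waiting}

The first lemma orders the continuation sets at equal values of $\theta$; compare \cite[Lemma 3.4]{A2} for optional rights. Its last part is the usual non-degeneracy estimate for obstacle problems.

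\begin{lemma}\label{lem:basic}
For $n\ge1$ and $\theta>0$ one has $f_n\le f_{n+1}$, $\cC_{n+1}(\theta)\subseteq\cC_n(\theta)$ and
\begin{equation}\label{gauss}
w_n(\theta,y)\le\sqrt\theta\,e^{-y^2/2\theta}.
\end{equation}
If $y_0$ is a finite endpoint of $\cC_n(\theta)$ and $y$ lies between $0$ and $y_0$, then
\begin{equation}\label{nd}
w_n(\theta,y)\ge(y-y_0)^2\inf\{h_n(\theta,x):x\text{ between }y\text{ and }y_0\}.
\end{equation}
\end{lemma}
\begin{proof}
We have $f_1=0\le f_2$. If $f_j\le f_{j+1}$ for all $j<n$, then \eqref{os} gives $\cD_j(\theta)\subseteq\cD_{j+1}(\theta)$ for these $j$, and \eqref{f} gives $f_n\le f_{n+1}$. This proves the first two claims. Inequality \eqref{gauss} follows from $w_n\le\frac12\EE_y\ell_\theta$.

The sets $\cD_j(\theta)$ shrink as $\theta$ grows. Hence $h_n$ is non-increasing in $\theta$, and $w_n$ is non-decreasing in $\theta$ by \eqref{os}. Thus $\partial_y^2w_n\ge2h_n$ on $\cC_n(\theta)\setminus\{0\}$. Since $w_n=\partial_yw_n=0$ at $y_0$, two integrations give \eqref{nd}.
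\end{proof}

By \eqref{f}, $f_n$ counts the in-the-money steps of a Gaussian random walk before it enters a continuation set. The next lemma shows that the relevant number of steps is $N(\theta)$, which explains the factor $\sqrt n$. Its proof is in the Appendix.

\begin{lemma}\label{lem:cost}
Let $n\ge2$, $n':=\lceil n/2\rceil$ and $\theta>0$.

(i) Suppose $\beta_{n-1}(\theta)\ge\sqrt{\theta\wedge1}$, and let $0\le B\le\beta_{n-1}(\theta)$. Then
\begin{align}
1+f_n(\theta,y)&\le CN(\theta)(1+|y|),&&y\in\mathbb R,\label{up1}\\
\hat h_n(\theta,y)&\le C\rho N(\theta)\,e^{-(y+B)^2/2+|\mu|B},&&y\ge0.\label{up2}
\end{align}

(ii) Let $\lambda\ge1$ and $B\ge\beta_{n'}(\theta)$. If $n\ge3$ and $\theta\le\theta_*$, suppose that $\cC_{n'}(\theta)\subseteq(-3\lambda\sqrt\theta,3\lambda\sqrt\theta)$. Then
\begin{equation}\label{low}
h_n(\theta,y)\ge\frac{c\rho N(\theta)}{\lambda(1+y+B)^2}\,e^{-(y+B)^2/2-|\mu|B},\qquad y\ge-B.
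\end{equation}
\end{lemma}

\subsection{The lower boundary, and the upper boundary for $\theta\le\theta_*$}

\begin{prop}\label{prop:ind}
There are $C_1,C_2,\lambda_0$, depending only on $Q$, such that $\lambda=\lambda_n(\theta)\ge\lambda_0$ implies
\begin{align}
|\beta_n(\theta)-\lambda\sqrt\theta|&\le C_1\eps\sqrt\theta\,(1+\theta)&&\text{for }n\ge1,\ \theta>0,\label{beta}\\
\gamma_n(\theta)&\le(\lambda+C_2\eps)\,\eta(\theta)&&\text{for }n\ge2,\ 0<\theta\le\theta_*.\label{gup}
\end{align}
It also implies, for $n\ge2$, the hypotheses on $\beta_{n-1}$ and $\cC_{n'}$ in Lemma \ref{lem:cost}.
\end{prop}
\begin{proof}
We use induction on $n$, for all $\theta$ at once. The constants are chosen in the order $C_1,C_2,\lambda_0$, independently of $n$. Put $d:=\sqrt\theta/\lambda$.

\emph{Step 1.} Let $n\ge2$. The quantity $\lambda_j(u)$ is non-increasing in $j$ and $u$, and $\lambda_{n'}(\theta)\le\lambda+1/\lambda$. Moreover $\eps$ decreases with $\lambda$ for $\lambda\ge e$. Take $\lambda_0$ large in terms of $C_1$ and $C_2$. The induction hypothesis then gives $\beta_{n-1}(u)\ge\beta_{n-1}(u\wedge1)\ge\sqrt{u\wedge1}$ for all $u\le\theta$. Since $q_{\theta_*}<2$, it also gives the inclusion required in Lemma \ref{lem:cost}(ii). Finally it gives
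\begin{equation}\label{bprime}
\beta_{n'}(\theta)\le\lambda\sqrt\theta+C_1\eps\sqrt\theta\,(1+\theta)+d.
\end{equation}
For $n=1$ we use $f_1=0$ and $N=1$ in place of Lemma \ref{lem:cost}. In Steps 2 and 3 the constants $C,c$ do not depend on $C_1$ or $C_2$.

\emph{Step 2.} We prove the lower bound in \eqref{beta}. Let $x:=\lambda-C_1\eps(1+\theta)$, which we may assume positive, and take $y=-x\sqrt\theta$ and $\tau=\theta$ in \eqref{os}. By \eqref{lt} the local time term is at least $c\lambda^{-2}\sqrt\theta\,e^{-\kappa\theta-x^2/2}$. By Girsanov's theorem, \eqref{up1} and \eqref{N}, the cost term is at most
\[
C\rho e^{\mu y}\int_0^\theta N(\theta-u)\,\EE_y(1+|Y_u|)\,du\le C\lambda(1+\theta)^{3/2}\sqrt\theta\,e^{|\mu|\lambda\sqrt\theta-\lambda^2/2}.
\]
Since $\lambda^2-x^2\ge C_1\lambda\eps(1+\theta)$, the ratio of the first bound to the second is at least $\exp((C_1/2-C)\lambda\eps(1+\theta))$. For large $C_1$ we get $w_n(\theta,y)>0$, that is, $\beta_n(\theta)>x\sqrt\theta$.

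\emph{Step 3.} Suppose $\beta:=\beta_n(\theta)$ violates the upper bound in \eqref{beta}. By \eqref{bprime} we may take $B=\beta+d$ in \eqref{low}. As $d^2=\theta/\lambda^2$, this gives $h_n\ge c\rho N(\theta)\lambda^{-1}e^{-\theta-|\mu|\beta}$ on $[-\beta,-\beta+d]$. Compare \eqref{nd} with \eqref{gauss} at $y=-\beta+d$ and use \eqref{N}. We obtain
\[
(\beta-d)^2\le\theta\big(\lambda^2+C\log\lambda+2\theta+2|\mu|\beta\big).
\]
Thus $\beta^2-\lambda^2\theta\le2(d+|\mu|\theta)\beta+\theta(C\log\lambda+2\theta)$. Division by $\beta+\lambda\sqrt\theta$ gives $\beta-\lambda\sqrt\theta\le C\eps\sqrt\theta(1+\theta)$. This is a contradiction for large $C_1$, which we now fix.

\emph{Step 4.} Let $n\ge2$ and $\theta\le\theta_*$, and write $\gamma_n(\theta)=q\lambda\sqrt\theta$. We may assume $q\ge1$. Compare \eqref{nd} with \eqref{gauss} at $y=\gamma_n(\theta)-d$, using \eqref{low} with $B=(\lambda+C\eps)\sqrt\theta$. Taking logarithms gives
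\[
q^2\lambda^2\le\lambda^2+\theta(q+1)^2\lambda^2+Cq\lambda\eps.
\]
By \eqref{factor}, $q\le q_\theta+C\eps/\lambda$. The constant does not depend on $C_2$, so \eqref{gup} follows.
\end{proof}

For the opposite bound on $\gamma_n$ we stop at a straight line.

\begin{prop}\label{prop:line}
There is $C_3$ such that, for $n\ge2$, $0<\theta\le\theta_*$ and $\lambda=\lambda_n(\theta)$ large,
\begin{equation}\label{wlow}
w_n(\theta,y)\ge c\lambda^{-4}\sqrt\theta\,e^{-y^2/2\theta}\qquad\text{if }\tfrac12\lambda\sqrt\theta\le y\le(\lambda-C_3\eps)\eta(\theta).
\end{equation}
In particular $\gamma_n(\theta)\ge(\lambda-C_3\eps)\eta(\theta)$.
\end{prop}
\begin{proof}
Write $y=q\lambda\sqrt\theta$ and $p:=y/\theta$, and let
\[
\tau:=\theta\wedge\inf\{u\ge0:W_u\ge p(\theta-u)+1/p\}.
\]

\emph{Step 1.} A Brownian bridge of length $u$, whose ends lie at distances $d_0,d_1$ below a line, avoids that line with probability $1-e^{-2d_0d_1/u}$. For a bridge from $y$ to $0$ of length $u\le\theta$ and the line defining $\tau$, both distances are at least $1/p$. As $p^2\theta\le4\lambda^2$, the probability is at least $c\lambda^{-2}$. Hence, by \eqref{lt},
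\begin{equation}\label{gain}
\EE_y\int_0^\tau e^{-\kappa u}d\ell_u\ge c\lambda^{-2}\,\EE_y\ell_\theta\ge c\lambda^{-4}\sqrt\theta\,e^{-y^2/2\theta}.
\end{equation}

\emph{Step 2.} We claim that for $0<u\le\theta$ and $x\le pu+1/p$,
\begin{equation}\label{major}
\hat h_n(u,x)\le C\rho N(u)\,e^{\lambda^2/2-(3C_3/8-C)\lambda\eps}\,e^{-px+p^2u/2},
\end{equation}
with $C$ independent of $C_3$ once $\lambda$ is large in terms of $C_3$. For $x<0$ this follows from \eqref{up1}, since $p\ge|\mu|+1$.

For $x\ge0$, \eqref{beta} allows $B=(\lambda-2C_1\eps)\sqrt u$ in \eqref{up2}. This gives
\[
\hat h_n(u,x)\le C\rho N(u)\,e^{-(x+\lambda\sqrt u)^2/2+C\lambda\eps}.
\]
The function $x\mapsto px-\frac12(x+\lambda\sqrt u)^2$ has slope at most $p$ on $[0,\infty)$. It increases on $[0,pu]$, because $q(1-u)\ge\frac12(1-\theta_*)>\theta_*\ge\sqrt{u\theta}$. With $q':=q\sqrt{u/\theta}$ it follows that
\[
px-\tfrac12p^2u-\tfrac12(x+\lambda\sqrt u)^2\le1+\tfrac12\lambda^2\big(q'^2-u(q'+1)^2\big).
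\]
Lemma \ref{lem:eta}(i) gives $q'\le q_u(1-C_3\eps/\lambda)\le q_u-C_3\eps/\lambda$. By \eqref{factor} the last bracket is at most $1-\frac34C_3\eps/\lambda$, which proves \eqref{major}.

\emph{Step 3.} The martingale $\exp(-pW_u+p^2(\theta-u)/2)$ has mean $e^{-y^2/2\theta}$. By \eqref{major} and \eqref{N}, the cost term in \eqref{dyn} is at most
\[
C\sqrt\theta\,e^{-y^2/2\theta}e^{-(3C_3/8-C)\lambda\eps}.
\]
Choose $C_3$ so that the last factor is at most $\lambda^{-5}$. Then \eqref{dyn}, \eqref{gain} and $w_n\ge0$ give \eqref{wlow}.
\end{proof}

\subsection{The upper boundary for $\theta\ge\theta_*$}\label{sec:airy}

Throughout this subsection $n\ge2$ and $\theta\ge\theta_*$. Then $0\le\lambda_n(\theta)^2-\lambda_n(1)^2\le1$. Replacing $\lambda_n(\theta)$ by $\lambda_n(1)$ therefore changes it by $O(1/\lambda)$, which affects only the constants in our estimates. We make this replacement here, so that $\lambda$ and $\eps$ do not depend on $\theta$. Put
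\[
I(\theta,y):=\tfrac12\lambda^2+\tfrac12(y+\lambda\sqrt\theta)^2,\qquad\Lambda(\theta):=\lambda\eps e^{3\theta}.
\]
We have $\rho N(\theta)\asymp e^{-\lambda^2/2}$. By \eqref{beta} and \eqref{bprime}, both \eqref{up2} and \eqref{low} apply with a value $B=\lambda\sqrt\theta+O(\eps\theta^{3/2})$. Consequently
\begin{equation}\label{hI}
\hat h_n\le e^{-I+C\Lambda}\quad\text{and}\quad h_n\ge e^{-I-C\Lambda}\qquad\text{for }0\le y\le2\lambda\eta(\theta).
\end{equation}

We shall trap $\gamma_n$ between the curves
\[
\varphi_\pm:=\lambda\eta-\lambda^{-1/3}\chi\pm M\eps\xi,
\]
where $M\ge1$ will be chosen later. From now on $\lambda$ is large in terms of $M$ and $Q$, while $C,c$ and the implied constants do not depend on $M$. We omit the sign when a statement holds for both curves. By Lemma \ref{lem:eta}(iii),
\begin{equation}\label{phi}
\varphi,\varphi',\varphi''\asymp\lambda e^{2\theta},\qquad|\varphi'''|\le C\varphi'',\qquad1<\varphi\le2\lambda\eta,\qquad\varphi'\ge\varphi+\lambda\sqrt\theta.
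\end{equation}
The last inequality holds because the difference of its two sides is $\lambda m+O(Me^{2\theta})$.

Let $A(x):=\mathrm{Ai}(x-\alpha)$ and $\mathcal Ag:=g''-(x-\alpha)g$. Then $\mathcal AA=0$, $A(0)=0<A'(0)$, and $A>0$ on $(0,\infty)$. Fix a smooth function $v$ with $v(x)=x^2$ near $0$ and $v=-1$ on $[1,\infty)$. We have $\mathcal Av\ge1$ near $0$ and on $[\alpha+1,\infty)$. Hence there is $C_0$ such that
\begin{equation}\label{v}
\mathcal Av+C_0A\ge1\qquad\text{on }[0,\infty).
\end{equation}
For either curve set $k:=(2\varphi'')^{1/3}$ and $R:=\varphi(\theta)-y$. Given a constant $D$, define for $R\ge0$
\begin{align*}
\Phi_\pm(\theta)&:=\frac{\varphi(\theta_*)^2}{2\theta_*}+\frac12\int_{\theta_*}^\theta(\varphi'^2+\alpha k^2)\mp D\Big(\log\lambda+\int_{\theta_*}^\theta\log k\Big),\\
F_\pm(\theta,y)&:=e^{-\Phi_\pm+\varphi'R}\,g_\pm(kR),\qquad g_\pm:=A\mp k^{-2}v.
\end{align*}

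\begin{lemma}\label{lem:F}
There is $D\ge6$, depending only on $Q$, such that for $\lambda$ large
\begin{align}
\pm\cP F_\pm&\ge\tfrac14e^{-\Phi_\pm+\varphi'R}\qquad\text{for }R\ge0,\label{PF}\\
\Phi_\pm(\theta)-I(\theta,\varphi_\pm(\theta))&=\big(\pm M+O(1)\big)\Lambda(\theta).\label{margin}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1.} Put $x:=kR$, so that $\varphi''R=k^2x/2$. Direct differentiation gives
\[
e^{\Phi_\pm-\varphi'R}\,\cP F_\pm=-\frac{k^2}2\mathcal Ag_\pm+(\kappa\pm D\log k)g_\pm+\frac{k'}k\big(xA'\mp k^{-2}(xv'-2v)\big).
\]
The first term on the right equals $\pm\frac12\mathcal Av$, and $|k'/k|\le C$ by \eqref{phi}. The standard asymptotics of $\mathrm{Ai}$ give $|xA'|\le C(1+x^{3/2})A$ and $|xA'|\le Ce^{-x^{3/2}/2}$. Using the first bound when $x^{3/2}\le4\log k$ and the second otherwise, we get $|xA'|\le CA\log k+Ck^{-2}$. With \eqref{v} this yields
\[
\pm e^{\Phi_\pm-\varphi'R}\,\cP F_\pm\ge\tfrac12+(D-C)A\log k-CDk^{-2}\log k.
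\]
Fix $D\ge\max(C,6)$. Since $k\ge c\lambda^{1/3}$, \eqref{PF} follows.

\emph{Step 2.} Write $\varphi=\lambda\eta+\psi$ and expand $\Phi_\pm-I(\theta,\varphi)$. The terms in $\lambda^2$ cancel by \eqref{energy}, and those containing $D$ are $O(\Lambda)$. Using $\eta(\theta_*)/\theta_*=\eta'(\theta_*)$ and $\eta'=z+m$, the remaining terms are
\begin{align*}
&\lambda\Big[(m\psi)(\theta_*)+\int_{\theta_*}^\theta(m\psi'-z'\psi)\Big]+2^{-1/3}\alpha\int_{\theta_*}^\theta(\varphi'')^{2/3}\\
&\qquad+\frac12\Big[(\theta_*^{-1}-1)\psi(\theta_*)^2+\int_{\theta_*}^\theta\psi'(\psi'-2\psi)\Big].
\end{align*}
By the equations for $\chi$ and $\xi$, the first term equals $\pm M\Lambda-2^{-1/3}\alpha\int_{\theta_*}^\theta(\lambda\eta'')^{2/3}$. This integral cancels the second term up to $O(M\lambda^{-1/3}e^{4\theta/3})$. By Lemma \ref{lem:eta}(iii) the third term is $O((\lambda^{-1/3}+M\eps)^2e^{3\theta})$. Both errors are at most $\Lambda$ for large $\lambda$.
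\end{proof}

\begin{prop}\label{prop:trap}
There is $M$, depending only on $Q$, such that $\varphi_-\le\gamma_n\le\varphi_+$ on $[\theta_*,\infty)$ for $\lambda$ large.
\end{prop}
\begin{proof}
Let $e_0:=\varphi'(\theta_*)-\varphi(\theta_*)/\theta_*$. By Lemma \ref{lem:eta}(ii), $e_0=O(M)$. From the definition of $F_\pm$,
\begin{equation}\label{init}
F_\pm(\theta_*,y)=\lambda^{\pm D}e^{-y^2/2\theta_*}\,e^{e_0R+R^2/2\theta_*}\,g_\pm(kR).
\end{equation}

\emph{Step 1 - Lower bound.} Consider the strip $\{\theta\ge\theta_*,\ 0\le R\le1\}$ under $\varphi_-$. It lies in $\{y>0\}$. On its two sides $F_-\le0\le w_n$, because $g_-(0)=0$ and $g_-(k)=A(k)-k^{-2}<0$. On its base, \eqref{wlow} applies if $M$ is large, while \eqref{init} gives $F_-\le e^{CM}\lambda^{-6}e^{-y^2/2\theta_*}$. So $F_-\le w_n$ there too.

Inside the strip, convexity of $I$ in $y$ and \eqref{phi} give $I(\theta,y)\ge I(\theta,\varphi_-)-\varphi_-'R$. By \eqref{hI}, \eqref{margin} and \eqref{PF},
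\[
\hat h_n\le e^{-\Phi_-+\varphi_-'R}\,e^{-(M-C)\Lambda}\le-\cP F_-
\]
for large $M$. Let $\tau$ be the exit time of $(\theta-u,W_u)$ from the strip. Then \eqref{dyn} and Dynkin's formula give
\[
w_n(\theta,y)\ge\EE_y\Big[e^{-\kappa\tau}F_-(\theta-\tau,W_\tau)+\int_0^\tau e^{-\kappa u}\,\cP F_-(\theta-u,W_u)\,du\Big]=F_-(\theta,y).
\]
Since $F_->0$ for all small $R>0$, we obtain $\gamma_n\ge\varphi_-$.

\emph{Step 2 - Upper bound.} By \eqref{gup}, $\gamma_n<\varphi_+-k^{-3}$ at $\theta_*$ if $M$ is large. Suppose this inequality fails somewhere. By continuity there is a first $\theta_1>\theta_*$ at which equality holds. Consider the region
\[
U:=\{\theta_*\le\theta\le\theta_1,\ 0\le y\le\gamma_n(\theta)\}.
\]
In $U$ we have $kR\ge k^{-2}$. Since $g_+(x)\ge cx$ on $[0,1]$ and $g_+\ge k^{-2}$ on $[1,\infty)$, it follows that $g_+(kR)\ge ck^{-2}$ in $U$.

We check that $w_n\le F_+$ on the parabolic boundary of $U$. On $y=\gamma_n(\theta)$ we have $w_n=0$. On $\theta=\theta_*$, \eqref{init} gives $F_+\ge c\lambda^5e^{-CM^2}e^{-y^2/2\theta_*}$, which exceeds the bound \eqref{gauss}. For $y=0$, note that \eqref{energy} and the convexity of $\eta$ on $[\theta_*,\infty)$ give $1+z^2\le\eta\eta'$. By \eqref{margin},
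\[
\varphi_+\varphi_+'-\Phi_+=\lambda^2\big(\eta\eta'-\tfrac12(1+z^2)\big)+O(M\lambda e^{4\theta})\ge c\lambda^2e^{4\theta}.
\]
Hence $F_+(\theta,0)\ge\sqrt\theta\ge w_n(\theta,0)$.

Inside $U$ we have $\cP w_n\le0\le\cP F_+$. The maximum principle gives $w_n\le F_+$ in $U$.

Now take $\theta=\theta_1$ and $y=\gamma_n(\theta_1)-k^{-3}$. There $R=2k^{-3}$, so $\varphi_+'R=\varphi_+'/\varphi_+''\le C$. Using \eqref{nd}, \eqref{hI} and the fact that $I$ increases in $y\ge0$, we find
\[
k^{-6}e^{-I(\theta_1,\varphi_+)-C\Lambda}\le w_n(\theta_1,y)\le F_+(\theta_1,y)\le Ce^{-\Phi_+}.
\]
Thus $\Phi_+-I(\theta_1,\varphi_+)\le C\Lambda$ at $\theta_1$. For large $M$ this contradicts \eqref{margin}.
\end{proof}

\subsection{The expansion of the boundaries and its consequences}

\begin{theorem}\label{thm:main}
For every $Q>0$ there are $C$ and $\lambda_0$ with the following property. Let $n\ge2$ and $r,\sigma,\delta,K>0$, let $s=T-(n-1)\delta-t>0$, and put $\theta=s/\delta$. Suppose that
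\[
n\delta\,\frac{(r+\sigma^2/2)^2}{2\sigma^2}\le Q\qquad\text{and}\qquad\lambda^2=\log\frac{\sigma^2}{r^2n\min(ns,\delta)}\ge\lambda_0^2.
\]
Then, with $\eps=\lambda^{-1}\log\lambda+|r-\sigma^2/2|\sqrt\delta/\sigma$,
\begin{align*}
\Big|\frac{\log(c^{(n)}(t)/K)}{\sigma\sqrt\delta}-\lambda\eta(\theta)+\lambda^{-1/3}\chi(\theta)\Big|&\le C\eps\,\eta(\theta),\\
\Big|\frac{\log(K/b^{(n)}(t))}{\sigma\sqrt\delta}-\lambda\sqrt\theta\Big|&\le C\eps\sqrt\theta\,(1+\theta).
\end{align*}
\end{theorem}
\begin{proof}
The second estimate is \eqref{beta}. For $\theta\le\theta_*$ the first follows from \eqref{gup} and Proposition \ref{prop:line}. For $\theta\ge\theta_*$ it follows from Proposition \ref{prop:trap}, since $\xi=O(\eta)$. As also $\chi=O(\eta)$, the change from $\lambda_n(1)$ back to $\lambda_n(\theta)$ costs only $O(\eta/\lambda)$.
\end{proof}

\begin{coroll}\label{cor}
Let $n\ge2$. In each limit below the other parameters are fixed.

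(i) As $\delta\downarrow0$, for every $t<T$,
\[
\log\frac{c^{(n)}(t)}K\sim a\sigma\sqrt{\delta\log(1/\delta)}\;e^{2(T-t)/\delta-2(n-1)}.
\]
For every $x>K$, the equality $c^{(n)}(t)=x$ holds at
\[
s=\frac\delta4\Big[\log\frac1\delta-\log\log\frac1\delta+2\log\frac{\log(x/K)}{a\sigma}+o(1)\Big].
\]
In particular the graph of $c^{(n)}$ converges locally to the half-line $\{T\}\times[K,\infty)$.

(ii) As $s\downarrow0$, $\ c^{(n)}(t)-K\sim K-b^{(n)}(t)\sim K\sigma\sqrt{s\log(1/s)}$.

(iii) Let $s>0$. As $r\downarrow0$, $\ \log(c^{(n)}(t)/K)\sim\sigma\sqrt{2\delta\log(1/r)}\,\eta(s/\delta)$. Also $c^{(n)}(t)\to\infty$ as $r\to\infty$. Hence the stopping set is not monotone in $r$.
\end{coroll}
\begin{proof}
In the limits $\delta\downarrow0$, $s\downarrow0$ and $r\downarrow0$ the quantity $n\kappa$ stays bounded and $\lambda\to\infty$. Theorem \ref{thm:main} gives $\gamma_n(\theta)\sim\lambda\eta(\theta)$, and as $\delta\downarrow0$ this is uniform in $\theta$. Together with $\eta(\theta)\sim ae^{2\theta}$ at infinity, $\eta(\theta)\sim\sqrt\theta$ at zero and \eqref{beta}, this proves all the equivalences.

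If $c^{(n)}(t)=x$, then $\gamma_n(\theta)$ is of order $\delta^{-1/2}$. On bounded sets of $\theta$ we have $\gamma_n=O(\sqrt{\log(1/\delta)})$, so $\theta\to\infty$. Taking logarithms in $\log(x/K)\sim a\sigma\sqrt{\delta\log(1/\delta)}\,e^{2\theta}$ completes (i).

It remains to let $r\to\infty$. Fix $x>K$ and put $p=r/\sigma^2$. We have $(K-X_u)^+\le K(X_u/K)^{-p}$, and $e^{-ru}X_u^{-p}$ is a martingale multiplied by $e^{-u(r+r^2/\sigma^2)/2}$. The later rights cannot be used before $\delta$ has elapsed, so
\[
G^{(n)}(t,x)\le nKe^{-r^2\delta/2\sigma^2}.
\]
For $r\ge1/s$ the first right may be used after a time $1/r$. Therefore
\[
V^{(n)}(t,x)\ge\frac K{2e}\,\PP\big(X_{1/r}\le K/2\,\big|\,X_0=x\big)\ge e^{-C'r}
\]
for large $r$, with $C'$ independent of $r$. So $V^{(n)}(t,x)>G^{(n)}(t,x)$ eventually, which means $c^{(n)}(t)>x$.
\end{proof}

\begin{remark}
\textbf{1.} As $\delta\downarrow0$ with $n,r,\sigma$ and $\theta$ fixed, $\mu$ is exponentially small in $\lambda^2$. The theorem then gives $\lambda^{1/3}(\lambda\eta(\theta)-\gamma_n(\theta))\to\chi(\theta)$. By \eqref{chi} this limit is positive for $\theta>\theta_*$, and it is zero for $\theta\le\theta_*$. As $r\downarrow0$ with $\delta$ fixed, $\mu$ does not vanish and the theorem identifies only the leading term.

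\textbf{2.} The parameter $\lambda$ grows slowly, and we make no claim about numerical accuracy at market values. The theorem does not cover regimes in which $\lambda$ stays bounded, such as $n\to\infty$ with $n\delta$, $r$, $\sigma$ and $s$ fixed, unless that bounded value already exceeds $\lambda_0$.
\end{remark}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:eta}]
The logarithmic derivative of $q_\theta/\sqrt\theta$ is $2/(1-\theta^2)-1/(2\theta)$. It is negative for $\theta<\theta_*$ and vanishes at $\theta_*$. Identity \eqref{factor} follows by expansion. With $\phi:=(1+\sqrt5)/2$, at $\theta_*=\phi^{-3}$ we have
\[
q_{\theta_*}=\phi,\qquad\eta=\phi^{-1/2},\qquad z=\phi^{1/2},\qquad m=\phi^{3/2}.
\]
Thus $z+m=\phi^{5/2}=\eta/\theta_*$ and $\eta^2/\theta_*=1+z^2$ there. Equation \eqref{eta} implies $\eta'^2=2zz'$, and \eqref{energy} follows. This proves (i) and (ii).

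From $0<m-z<1/(2\sqrt\theta)$ we get $0<z'-2z<\theta^{-1/2}$. So the solution is global, and $e^{-2\theta}z$ increases to a finite limit $a$. Repeated differentiation of \eqref{eta}, with $m=z\sqrt{1+1/(z\sqrt\theta)}$, shows that each derivative of $z$ and $m$ is $O(e^{2\theta})$. Moreover
\[
(m^2)'\ge z\big(4z-\tfrac12\theta^{-3/2}\big)>0,
\]
because $4z(\theta_*)>5>\frac12\theta_*^{-3/2}$. Hence $\eta''=z'+m'\ge2z$, and the claims about $\eta$ and $m$ follow.

Finally $z'/m=2+O(e^{-2\theta})$. So $\chi$ and $\xi$ both satisfy $\psi'=(2+O(e^{-2\theta}))\psi+O(e^\theta)$. Gronwall's lemma gives $\psi=O(e^{2\theta})$, and then $\psi'-2\psi=O(e^\theta)$. Differentiating the equations for $\chi$ and $\xi$ bounds their higher derivatives.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
We omit the argument $\theta$. Let $\Psi(x)$ be the probability that a standard normal variable exceeds $x$. For $x\ge-\sqrt{2Q}$ we have $\Psi(x)\asymp e^{-x^2/2}/(1+|x|)$.

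\emph{Step 1 - Proof of \eqref{up1}.} Put $\omega:=\sqrt{\theta\wedge1}$ and $\nu:=n\wedge\min\{j\ge1:Y_j\in(-\omega,0)\}$. By Lemma \ref{lem:basic}, $(-\omega,0)\subseteq\cC_j$ for all $j<n$. Hence $1+f_n(y)\le\EE_y\nu$.

Let $L$ be the local time of $Y$ at zero. For $0<u\le1$ we have $\EE_0L_u\le1$ and $\PP_0(Y_u\in(-\omega,0))\ge c\omega$. The strong Markov property at the first zero of $Y$ gives $\EE_xL_1\le C\omega^{-1}\PP_x(Y_1\in(-\omega,0))$ for every $x$. Summing over the steps up to $\nu$ gives $\EE_yL_\nu\le C/\omega$.

Apply the It\^o--Tanaka formula to $F(x):=(1-e^{-p|x|})/p$ with $p:=2|\mu|+2/\sqrt n$. For every $u\ge0$,
\[
\EE_yF(Y_{u\wedge\nu})+\frac1{\sqrt n}\,\EE_y\int_0^{u\wedge\nu}e^{-p|Y_{u'}|}\,du'\le|y|+\frac C\omega.
\]
Integrating the identity $1=e^{-p|Y_u|}+pF(Y_u)$ over $[0,\nu]$ now gives
\[
\EE_y\nu\le(\sqrt n+pn)(|y|+C/\omega)\le C\sqrt n\,(1+|y|)/\omega.
\]
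Since also $\nu\le n$, \eqref{up1} follows.

\emph{Step 2 - Proof of \eqref{up2}.} We may assume $0\le y<\gamma_n$. Split the events in \eqref{f} at the first step at which $Y$ is negative. Before that step the walk is at least $\gamma_n>y$, and at that step it is at most $-B$. The Markov property, the inequality $f_j\le f_n$ and \eqref{up1} give
\[
f_n(y)\le CN\sum_{j\ge0}\EE_y\big[\Gamma(Y_j);\,Y_0,\dots,Y_j\ge y\big],\qquad\Gamma(x):=\EE_x\big[1+|Y_1|;\,Y_1\le-B\big].
\]
For $x\ge y$, the bounded mean overshoot and then the log-concavity of $\Psi$ give
\[
\Gamma(x)\le C(1+B)\Psi(x+B+\mu)\le C(1+B)\Psi(y+B+\mu)\,\frac{\Psi(x-y+\mu)}{\Psi(\mu)}.
\]
Here $\Psi(x-y+\mu)=\PP_x(Y_1<y)$, and the events that the walk first goes below $y$ at step $j+1$ are disjoint. Therefore
\[
f_n(y)\le CN(1+B)\Psi(y+B+\mu)\le CNe^{-(y+B+\mu)^2/2}.
\]
Multiplication by $\rho e^{\mu y}$ gives \eqref{up2}.

\emph{Step 3 - Proof of \eqref{low}.} We first show that, for $0<d\le1$, $x\le-\beta_{n'}-d$ and $0\le j\le n$,
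\begin{equation}\label{pi}
\pi_j(x):=\PP_x\big(Y_0,\dots,Y_j\in\cD_{n'},\ Y_j<0\big)\ge\frac{cdN}{\lambda n}.
\end{equation}
This is trivial for $j=0$. Since $n\mu^2\le2Q$, Brownian scaling and the law of the maximum give
\begin{equation}\label{stay}
\PP_0\Big(\max_{u\le n}Y_u<l\Big)\ge c\,l/\sqrt n,\qquad0<l\le\sqrt n.
\end{equation}
Put $\omega:=3\lambda\sqrt\theta$ and $c_1:=\frac14\Psi(1+\sqrt{2Q})$. If $n=2$, or $\theta>\theta_*$, or $\omega>c_1$, then $N\le C\lambda\sqrt n$. In these cases \eqref{stay} with $l=d$ proves \eqref{pi}.

Otherwise $\cC_{n'}\subseteq(-\omega,\omega)$. Let $i:=j\wedge\lfloor c_1^2/\omega^2\rfloor\ge1$. By a union bound, the probability that one of $Y_1,\dots,Y_i$ lies in $(-\omega,\omega)$ is at most $2\omega\sqrt i\le2c_1$. Also $\PP_x(Y_i\le x-\sqrt i)\ge4c_1$. If $i=j$, this gives $\pi_j(x)\ge2c_1$. If $i<j$, apply \eqref{stay} after time $i$ with $l=\sqrt i$ to get $\pi_j(x)\ge c/(\omega\sqrt n)$. Since $N/n=\min(1,(n\theta)^{-1/2})$, \eqref{pi} holds in both cases.

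For $i\le\lfloor n/2\rfloor$ we have $\cD_{n-i}\supseteq\cD_{n'}$. Hence \eqref{f} and \eqref{pi} give
\[
f_n(y)\ge e^{-Q}\sum_{j=1}^{\lfloor n/2\rfloor}\EE_y\big[\pi_{j-1}(Y_1);\,Y_1\le-B-d\big]\ge\frac{cdN}\lambda\,\Psi(y+B+\mu+d).
\]
Take $d=1/(1+y+B)$ and multiply by $\rho e^{\mu y}$ to obtain \eqref{low}.
\end{proof}

\end{document}
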